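\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\dvis}{\delta_H^{\mathrm{vis}}}
\newcommand{\dperp}{\delta_H^{\perp}}

\title{Two Lenses and a Nearest Point: \\
A Short Proof of the Indistinguishability Bound \\ for Benchmark Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the indistinguishability bound of
\citet{wang2026}. If two symmetric convex bodies of radius at most $R$
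have widths within $\varepsilon$ in $m$ well-spread directions of a
$d$-dimensional subspace, their projections to that subspace are within
Hausdorff distance $\varepsilon/2 + 2\pi R\,m^{-1/(d-1)}$. For support
functions bounded in $C^{1,\alpha}$ the rate is $m^{-(1+\alpha)/(d-1)}$.
No choice of directions improves either rate. Both upper bounds come from
one nearest-point inequality. All the lower bounds, for
$0 \le \alpha \le 1$, come from dilating one pair of lenses with a common
rim. The proof uses no spherical harmonics, Jackson or Bernstein
inequalities, $n$-widths, optimal recovery theory or covering theorems.
It also removes the logarithms from the original bounds and the dimension
from their constants. We identify three points where the original
statement must be read with care, and show by example that the other
readings are false.
\end{abstract}

\section{Introduction}

\paragraph{A rim hides a lens.} Close a pair of parallel plates on a thin
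lens. Unless they are nearly parallel to the plane of its rim, they touch
only the rim, and their separation does not reveal how thick the lens is.
Finitely many width measurements always leave some cone of directions
unused, so two lenses with their common axis in that cone give identical
readings. \citet{wang2026} models the benchmark scores of a language
model as widths of a convex capability profile. The main theorem of that
paper (its Theorem~2) gives the order of the largest distance between two
profiles with the same scores. We show that the two lenses attain this
order at every level of smoothness.

\paragraph{Count, bound, match.} The proof of Theorem~\ref{thm:main} has
three parts. We \emph{count} caps to find the size $\omega$ of the
largest gap between $m$ directions (Lemma~\ref{lem:cover}). We
\emph{bound} the distance between two bodies in terms of $\omega$, using
a single measured direction (Proposition~\ref{prop:upper}). We
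\emph{match} the bound with two lenses (Proposition~\ref{prop:lens}).
Smoothness enters only through how fast the point of contact moves when a
supporting hyperplane turns (Lemma~\ref{lem:contact}). The whole argument
is in Appendix~\ref{app:main}.

\paragraph{What is simpler, and what is borrowed.} The original proof
approximates support functions by spherical polynomials. Its lower bound
perturbs a support function, and must then show that the result is still
convex. We work with points of the bodies, and our examples are convex by
definition. The closest earlier elementary work is that of
\citet{balashov2011} on polyhedral approximation, from which we take a
midpoint argument. The nearest-point idea comes from the same subject
\citep{dudley1974, bronshtein1975, kamenev2018}.
Section~\ref{sec:related} compares the proofs.

\section{Setup}

Let $V \subset \R^D$ be a subspace of dimension $d \ge 2$, with unit
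sphere $S$ and orthogonal projection $P$. In \citet{wang2026}, $V$ and
$d$ are called $V_{\mathrm{eff}}$ and $d_{\mathrm{eff}}$. A benchmark
suite is a set of directions $U = \{u_1, \ldots, u_m\} \subset S$.

\paragraph{Widths and distances.} A convex body $K$ has support function
$h_K(u) = \max_{x \in K}\ip{x}{u}$ and width $w_K(u) = h_K(u) + h_K(-u)$.
The Hausdorff distance $\delta_H(K, L)$ is the largest distance from a
point of one body to the other body. Equivalently, it is the maximum of
$|h_K - h_L|$ over unit vectors \citep[\S1.8]{schneider2014}. Put
\[
  \dvis(K, L) = \max_{u \in S}|h_K(u) - h_L(u)|,
  \qquad
  \dperp(K, L) = \sup_{|u| = 1,\ u \notin V}|h_K(u) - h_L(u)|,
\]
with $\dperp = 0$ if $V = \R^D$. Thus $\dperp$ accounts for the
directions with a nonzero component in $V^\perp$. Since $h_{PK} = h_K$ on
$V$, we have $\dvis(K, L) = \delta_H(PK, PL)$.

\paragraph{Symmetry.} As in the original, bodies are origin-symmetric and
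lie in the centred ball $B_R^D$ of radius $R$. Then $w_K = 2h_K$, and
$0 \le h_K \le R$ on unit vectors. For a general body the results apply
to $(K - K)/2$, which has the same widths.

\paragraph{Spread.} The angle between the lines through unit vectors $u$
and $v$ is $\angle(u, v) = \arccos|\ip{u}{v}|$. The covering radius of
$U$ is
\[
  \omega = \max_{v \in S}\,\min_{i}\,\angle(v, u_i) \in (0, \pi/2].
\]
We call $U$ \emph{well spread} if $\omega \le \pi m^{-1/(d-1)}$.

\begin{lemma}[Covering Radius]
\label{lem:cover}
Every set of $m$ directions has $\omega \ge m^{-1/(d-1)}$. Well-spread
sets exist for every $m$ and $d$. In particular, every set that minimises
$\omega$ is well spread.
\end{lemma}

\paragraph{Smoothness.} For $h \in C^1(S)$, regard the spherical gradient
$\nabla h(u)$ as a vector of $V$. For $0 < \alpha \le 1$, the class
$C^{1,\alpha}(S)$ consists of those $h$ for which
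\[
  [\nabla h]_\alpha
  = \sup_{u \ne u'}\frac{|\nabla h(u) - \nabla h(u')|}{|u - u'|^\alpha}
\]
is finite. We use this condition in a geometric form.

\begin{definition}[Contact Regularity]
A \emph{contact point} of $K$ at $u \in S$ is a point $x \in PK$ with
$\ip{x}{u} = h_K(u)$. For $0 \le \alpha \le 1$, the body $K$ is
\emph{$(\alpha, M)$-regular} if
\[
  |x - x'| \le M|u - u'|^\alpha
\]
whenever $x, x'$ are contact points at $u, u' \in S$. We take $0^0 = 1$,
so every body in $B_R^D$ is $(0, 2R)$-regular.
\end{definition}

\begin{lemma}[Gradients and Contact Points]
\label{lem:contact}
Let $K \subset B_R^D$ and $0 < \alpha \le 1$. Then
$h_K \in C^{1,\alpha}(S)$ if and only if $K$ is $(\alpha, M)$-regular for
some $M$. The least such $M$ differs from $[\nabla h_K]_\alpha$ by at
most $4R$.
\end{lemma}

\noindent Both lemmas are standard in substance. Their proofs are
included in Appendix~\ref{app:main}.

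\section{Indistinguishability Bound}

\begin{theorem}[Wang's Indistinguishability Bound: explicit constants]
\label{thm:main}
Let $K, L \subset B_R^D$ be symmetric convex bodies with
$|w_K - w_L| \le \varepsilon$ on $U$.
\begin{enumerate}[label=(\alph*), leftmargin=2em, itemsep=2pt]
\item \textbf{Lipschitz rate.} If $U$ is well spread, then
\[
  \dvis(K, L) \le \frac{\varepsilon}{2} + 2\pi R\,m^{-1/(d-1)}.
\]
\item \textbf{Full distance.}
$\delta_H(K, L) = \max\big(\dvis(K, L), \dperp(K, L)\big)$, and
$\dperp(K, L) \le R$.
\item \textbf{Smooth rate.} If $U$ is well spread, $0 < \alpha \le 1$,
and $h_K, h_L \in C^{1,\alpha}(S)$ satisfy
$[\nabla h_K]_\alpha, [\nabla h_L]_\alpha \le AR$, then
\[
  \dvis(K, L) \le \frac{\varepsilon}{2}
  + \pi^{1+\alpha}(A + 5)\,R\,m^{-(1+\alpha)/(d-1)}.
\]
\item \textbf{Tightness.} For every set $U$ of $m$ directions and every
$\alpha \in [0, 1]$, there are symmetric convex bodies
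$K, L \subset B_R^D$ with $w_K = w_L$ on $U$ and
\[
  \delta_H(K, L) \ge \dvis(K, L)
  \ge \frac{R}{4\pi^\alpha}\,m^{-(1+\alpha)/(d-1)}.
\]
Their support functions are $R$-Lipschitz and, if $\alpha > 0$, satisfy
the smoothness hypothesis of (c) with $A = 6$.
\end{enumerate}
\end{theorem}

The theorem follows from the two lemmas and the next two propositions,
which hold for every $U$.

\begin{proposition}[Nearest-Point Bound]
\label{prop:upper}
Let $K, L \subset B_R^D$ be symmetric convex bodies with
$|w_K - w_L| \le \varepsilon$ on $U$. Then
$\dvis(K, L) \le \varepsilon/2 + 2R\omega$. If both bodies are
$(\alpha, M)$-regular, then also
$\dvis(K, L) \le \varepsilon/2 + (R + M)\,\omega^{1+\alpha}$.
\end{proposition}

\begin{proposition}[Two Lenses]
\label{prop:lens}
There are symmetric convex bodies $K_0, L_0 \subset B_1^D$ with equal
widths on $U$ and $\dvis(K_0, L_0) \ge \omega/4$, both of which are
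$\big(\alpha, 2(\pi/\omega)^\alpha\big)$-regular for every
$\alpha \in [0, 1]$.
\end{proposition}

\noindent \emph{Proofs in Appendix~\ref{app:main}.} The lenses do not
depend on $\alpha$. Shrinking them by the factor $(\omega/\pi)^\alpha$
makes their regularity constant $2$ and leaves them a distance of order
$\omega^{1+\alpha}$ apart.

\begin{remark}[Comparison of constants]
The original has $O\big(\sqrt{d}\,(\log m)^{1/(d-1)}\big)$ in place of
$2\pi$ in (a), $2R$ in place of $R$ in (b), $\varepsilon\log m$ in place
of $\varepsilon/2$ in (c), and a constant depending on $d$ in (d). Note
that $1/2 \le \log m$ for $m \ge 2$. For $m = 1$ no $\varepsilon$ term is
needed, because $\dvis \le R$. Dilating the bodies of (d) by $A/6$ shows
that the rate in (c) is also tight when $0 < A < 6$.
\end{remark}

\paragraph{Three points of reading.} The main text of \citet{wang2026}
leaves two hypotheses to its appendices and describes $\dperp$ only in
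words. The choices made above are needed for the theorem to be true.
\begin{enumerate}[label=(\roman*), leftmargin=2em, itemsep=2pt]
\item \emph{The directions must be spread.} The original proof takes
optimally spread directions, which are well spread by
Lemma~\ref{lem:cover}. If instead all the directions are within angle
$\pi/4$ of one line, then $\omega \ge \pi/4$. The lenses then stay a
fixed distance apart, with bounded regularity constants, however large
$m$ is. So the conclusions of (a) and (c) fail.
\item \emph{The constant in (c) depends on a H\"older bound.} The
original proof assumes a bound on the $C^{1,\alpha}$ norms. Without one
there is no uniform constant, since $RK_0$ and $RL_0$ have $C^{1,1}$
support functions and are at least $(R/4)\,m^{-1/(d-1)}$ apart.
\item \emph{$\dperp$ must include oblique directions.} The original proof
takes the supremum only over unit vectors in $V^\perp$. With that
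definition the identity in (b) is false whenever $d < D$. For unit
vectors $e \in V$ and $f \in V^\perp$, the two ellipsoids with support
functions $(|u|^2 \pm \ip{u}{e}\ip{u}{f})^{1/2}$ are distinct, but these
functions agree on $V \cup V^\perp$. Under that definition one still has
$\max(\dvis, \dperp) \le \delta_H \le R$. Under ours the identity is
immediate.
\end{enumerate}

\section{Corollaries for a Given Suite}
\label{sec:cor}

The propositions determine the blind spot of any suite, well spread or
not, up to an absolute factor.

\begin{corollary}[Blind Spot of an Arbitrary Suite]
\label{cor:any}
Let $0 \le \alpha \le 1$ and $M, R > 0$. Let $E$ be the supremum of
$\dvis(K, L)$ over symmetric $(\alpha, M)$-regular bodies
$K, L \subset B_R^D$ with equal widths on $U$. Then
\[
  \frac{1}{8\pi}\min\big(R\omega, M\omega^{1+\alpha}\big)
  \;\le\; E \;\le\;
  2\min\big(R\omega, M\omega^{1+\alpha}\big).
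\]
\end{corollary}

\begin{corollary}[Minimax Recovery for $C^2$ Support Functions]
\label{cor:c2}
Let $V = \R^D$. Consider the symmetric bodies in $B_R^D$ with $C^2$
support function and all principal radii of curvature at most $M$. The
minimax Hausdorff error of recovering such a body from its exact widths
on $U$ lies between $\frac{1}{72\pi}\min(R\omega, M\omega^2)$ and
$\pi\min(R\omega, M\omega^2)$.
\end{corollary}

\noindent \emph{Proofs in Appendix~\ref{app:cor}.} For well-spread
directions and large $m$, Corollary~\ref{cor:c2} gives the rate
$\Theta(M m^{-2/(D-1)})$. This is the rate for widths in Theorem~3 of
\citet{wang2026}, whose proof works with a second-derivative bound $M$ of
order $R/\kappa$.

\section{Related Work}
\label{sec:related}

The exponents are known from polyhedral approximation.
\citet{kamenev2018} surveys non-adaptive approximation from support
function values and attributes the lower bound $m^{-1/(d-1)}$ to
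\citet{sonnevend1980}. Errors of first order in the mesh for general
bodies, and of second order for intersections of equal balls, appear in
\citet{polovinkin1996}. \citet{balashov2011} obtain the intermediate
orders from the modulus of convexity, and \citet{balashov2016} gives
related estimates in terms of a modulus of subdifferentiability.

The upper bound of \citet{balashov2011} writes each direction as a
positive combination of nearby grid directions, so that first-order terms
cancel. Ours needs one nearby direction and no smallness assumption on
the mesh. It adapts the nearest-point geometry of \citet{dudley1974} and
\citet{bronshtein1975}, and is close to the proof of Theorem~1 in
\citet{kamenev2018}. In analytic terms it uses the familiar fact that
$h_K - h_L$ has zero gradient at an extremum. The sharpness example of
\citet{balashov2011} is planar, uses a grid fitted to the body, and takes
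a different curve $x_2 = |x_1|^s$ for each exponent. Part (d) needs two
symmetric bodies of the given smoothness for arbitrary directions in any
dimension. The common-rim pair and its dilation supply these, and are the
main contribution of this paper. Lenses themselves are standard objects;
see \citet{artstein2025}.

For functions with no convexity constraint, \citet{krieg2021}
characterise recovery from scattered points on a manifold, using charts,
moving least squares and bump functions placed in the gaps. Hiding a
discrepancy in the largest gap is the usual idea in that theory, and we
use it too. The farthest-point rule in the proof of
Lemma~\ref{lem:cover} is also classical \citep{gonzalez1985}.

The table lists what replaces each ingredient of the original proof. The
first inequality of Proposition~\ref{prop:upper} was already elementary
there.

\begin{center}\small
\begin{tabular}{lll}
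\toprule
Task & \citet{wang2026} & Here \\
\midrule
Covering radius & Rogers' covering theorem & one change of variable \\
Smooth upper bound & Jackson, $n$-widths, optimal recovery
  & inequality \eqref{eq:key} \\
Measurement error & stability of the recovery map & the same inequality \\
Lower bounds & polynomial null space, Bernstein & two lenses, dilated \\
Convexity of the examples & Hessian estimate & automatic \\
\bottomrule
\end{tabular}
\end{center}

\noindent The last row also closes a gap. The original bounds the $C^2$
norm of a perturbation of degree $N$ by a multiple of $N^{1-\alpha}$ and
needs this to be small, but for $\alpha < 1$ it grows with $N$.

\section{Discussion}

\paragraph{What the bound says.} In the width model, the worst-case
visible blind spot depends on the suite only through its covering radius,
up to an absolute factor. The dimension matters only because it limits
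how small $\omega$ can be. Smoothness improves the order of the error
once $M\omega^\alpha$ is small compared with $R$.

\paragraph{Limitations.} Here $d$ is the dimension of a subspace, so it
is an integer. We do not address fractional effective dimensions, or
whether widths are a good model of real benchmarks.
Corollary~\ref{cor:c2} concerns widths and bounded principal radii. It
makes no claim about X-rays, or about a bound on Gauss curvature alone.

\appendix

\section{Theorem 1 proof: indistinguishability}
\label{app:main}

\subsection{The nearest point (Proposition~\ref{prop:upper})}

\begin{proof}
Replace $K$ and $L$ by their projections to $V$. Let $\delta$ be their
Hausdorff distance; we may assume $\delta > 0$. After exchanging the
bodies if necessary, some $y \in L$ is at distance $\delta$ from $K$.
Write $y = x + \delta v$, where $x$ is the point of $K$ nearest to $y$
and $v \in S$. Because $x$ is the nearest point and $K$ is convex, $x$ is
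a contact point of $K$ at $v$.

Choose $u \in U \cup (-U)$ with $|u - v| \le \omega$, and let $x'$ be a
contact point of $K$ at $u$. Then $\ip{x'}{v} \le \ip{x}{v}$ and
$\ip{y - x'}{u} \le h_L(u) - h_K(u) \le \varepsilon/2$. Hence
\begin{equation}
\label{eq:key}
  \boxed{\;\delta = \ip{y - x}{v} \le \ip{y - x'}{v}
  \le \frac{\varepsilon}{2} + \ip{y - x'}{v - u}.\;}
\end{equation}
The last term is at most $2R\omega$, which gives the first bound. If $K$
is $(\alpha, M)$-regular, substitute $y = x + \delta v$ to get
\[
  \ip{y - x'}{v - u}
  = \frac{\delta}{2}|v - u|^2 + \ip{x - x'}{v - u}
  \le \frac{R}{2}\,\omega^2 + M\omega^{1+\alpha}
  \le (R + M)\,\omega^{1+\alpha},
\]
using $\delta \le R$ and $\omega \le 2$.
\end{proof}

\subsection{The two lenses (Proposition~\ref{prop:lens})}
\label{app:lens}

\begin{proof}
Choose $v \in S$ with $\angle(v, u_i) \ge \omega$ for all $i$. For
$0 < \theta \le \pi/2$, put $c = \cot\theta$ and $\rho = 1/\sin\theta$,
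and let
\[
  \Lambda_\theta = \big\{x \in \R^D : |x|^2 + 2c\,|\ip{x}{v}| \le 1\big\}.
\]
This is the intersection of the two balls of radius $\rho$ centred at
$\pm cv$, so it is a symmetric convex body. It lies in $B_1^D$ and
contains every unit vector orthogonal to $v$; these vectors form its rim.
Take $K_0 = \Lambda_\omega$ and $L_0 = \Lambda_{\omega/2}$.

\textbf{Step 1: The widths agree.} Let $u$ be a unit vector with
$\angle(u, v) \ge \theta$. Write $u = \bar u + sv$ with $\bar u \perp v$,
so that $|s| \le c|\bar u|$. A point $x = \bar x + tv \in \Lambda_\theta$
with $\bar x \perp v$ satisfies
$|\bar x| \le (1 + |\bar x|^2)/2 \le 1 - c|t|$. Therefore
\[
  \ip{x}{u} \le (1 - c|t|)\,|\bar u| + c|t|\,|\bar u| = |\bar u|,
\]
with equality at the rim point $\bar u/|\bar u|$. So
$h_{\Lambda_\theta}(u) = |\bar u|$, which does not involve $\theta$. In
particular $K_0$ and $L_0$ have equal widths on $U$.

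\textbf{Step 2: The thicknesses differ.} We have
$h_{\Lambda_\theta}(v) = \rho - c = \tan(\theta/2)$. Hence
\[
  \dvis(K_0, L_0) \ge \tan(\omega/2) - \tan(\omega/4) \ge \omega/4.
\]

\textbf{Step 3: Contact points move slowly.} This is the midpoint
argument of \citet[Lemma~2.3]{balashov2011}. The projection $P$ preserves
$\ip{x}{v}$ and does not increase $|x|$. So
$P\Lambda_\theta = \Lambda_\theta \cap V$, an intersection of two balls
of radius $\rho$ in $V$. Let $x, x'$ be contact points at $u, u' \in S$,
and put $\ell = |x - x'|$. By the parallelogram law, their midpoint is
within $\sqrt{\rho^2 - \ell^2/4} \le \rho - \ell^2/(8\rho)$ of both
centres. Thus $P\Lambda_\theta$ contains the ball in $V$ of radius
$\ell^2/(8\rho)$ about the midpoint. Since $x$ and $x'$ are contact
points, it follows that
\[
  \frac{\ell^2}{8\rho} \le \frac12\ip{x - x'}{u},
  \qquad
  \frac{\ell^2}{8\rho} \le \frac12\ip{x' - x}{u'}.
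\]
Adding these gives $\ell \le 2\rho\,|u - u'|$. Both lenses have
$\ell \le 2$ and $\rho \le 1/\sin(\omega/2) \le \pi/\omega$. So for every
$\alpha \in [0, 1]$,
\[
  \ell \le 2\min\Big(1, \frac{\pi}{\omega}|u - u'|\Big)
  \le 2\Big(\frac{\pi}{\omega}\Big)^{\alpha}|u - u'|^\alpha. \qedhere
\]
\end{proof}

\subsection{The covering radius (Lemma~\ref{lem:cover})}

\begin{proof}
For $0 < \theta \le \pi/2$, put $\lambda = 2\theta/\pi$. The double cap
$\{v \in S : \angle(u, v) \le \theta\}$ has normalised area
\[
  \sigma(\theta)
  = \frac{\int_0^\theta \sin^{d-2}s\,ds}{\int_0^{\pi/2}\sin^{d-2}s\,ds}
  = \lambda\,
    \frac{\int_0^{\pi/2}\sin^{d-2}(\lambda s)\,ds}
         {\int_0^{\pi/2}\sin^{d-2}s\,ds}.
\]
On $[0, \pi/2]$, concavity of the sine gives
$\lambda\sin s \le \sin(\lambda s) \le \lambda s \le \theta\sin s$. Hence
\[
  (2\theta/\pi)^{d-1} \le \sigma(\theta) \le \theta^{d-1}.
\]
For any $U$, the $m$ double caps of radius $\omega$ cover $S$, so
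$m\omega^{d-1} \ge 1$. Now choose the directions one at a time, each as
far as possible from those already chosen. Their pairwise angles are at
least the final covering radius $\omega$. The double caps of radius
$\omega/2$ therefore have disjoint interiors, so
$m(\omega/\pi)^{d-1} \le 1$.
\end{proof}

\subsection{Gradients and contact points (Lemma~\ref{lem:contact})}

\begin{proof}
Write $h = h_K$, and let $x, x'$ be contact points at $u, u' \in S$. Then
\[
  0 \le h(u') - \ip{x}{u'} = \ip{x' - x}{u'} \le \ip{x' - x}{u' - u}.
\]
If $K$ is $(\alpha, M)$-regular, the right side is at most
$M|u' - u|^{1+\alpha}$, so $h$ is differentiable at $u$. Thus $h$ is
differentiable under either hypothesis. The function
$h - \ip{x}{\cdot}$ attains its minimum value $0$ on $S$ at $u$, so
\[
  x = \nabla h(u) + h(u)\,u.
\]
Since $h$ is $R$-Lipschitz and bounded by $R$,
\[
  |h(u)u - h(u')u'| \le 2R|u - u'| \le 4R|u - u'|^\alpha.
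\]
The H\"older constants of $u \mapsto x$ and of $\nabla h$ therefore
differ by at most $4R$.
\end{proof}

\subsection{Assembly (Theorem~\ref{thm:main})}

\begin{proof}
\textbf{Parts (a) and (c).} Put $\omega \le \pi m^{-1/(d-1)}$ into
Proposition~\ref{prop:upper}. For (c), Lemma~\ref{lem:contact} allows
$M = (A + 4)R$.

\textbf{Part (b).} Every unit vector is counted in $\dvis$ or in
$\dperp$, and both support functions take values in $[0, R]$.

\textbf{Part (d).} Dilate $K_0$ and $L_0$ by
$a = R(\omega/\pi)^\alpha \le R$. The resulting bodies lie in $B_R^D$, so
their support functions are $R$-Lipschitz. They have equal widths on $U$
and are $(\alpha, 2R)$-regular. For $\alpha > 0$,
Lemma~\ref{lem:contact} gives $A = 6$. By Lemma~\ref{lem:cover}, their
visible distance is at least
\[
  \frac{a\omega}{4} = \frac{R\,\omega^{1+\alpha}}{4\pi^\alpha}
  \ge \frac{R}{4\pi^\alpha}\,m^{-(1+\alpha)/(d-1)}. \qedhere
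\]
\end{proof}

\section{Corollary proofs (arbitrary suites, $C^2$ recovery)}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Let $K$ be symmetric and $(\alpha, M)$-regular, and let $x \in PK$ have
the largest norm. Then $\pm x$ are contact points at $\pm x/|x|$, so
$2|x| \le 2^\alpha M$ and $|x| \le M$. The proof of
Proposition~\ref{prop:upper} uses only the projections, so it applies
with $\min(R, M)$ in place of $R$. This gives the upper bound. For the
lower bound, dilate $K_0$ and $L_0$ by
$\min\big(R, \tfrac{M}{2}(\omega/\pi)^\alpha\big)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:c2}]
For a $C^2$ support function, the derivative of the contact map
$u \mapsto x(u)$ is a symmetric operator on $u^\perp$ whose eigenvalues
are the principal radii \citep[\S2.5]{schneider2014}. So
$(1, M)$-regularity bounds the radii by $M$. Conversely, integrating
along great circles shows that a body with radii at most $M$ is
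$(1, \pi M/2)$-regular.

\textbf{Upper bound.} Return any body of the class with the observed
widths, and apply Corollary~\ref{cor:any}.

\textbf{Lower bound.} Use the lenses $\Lambda_{\omega/2}$ and
$\Lambda_{\omega/4}$ of Appendix~\ref{app:lens}. By Steps~1--3 there,
their support functions agree on a neighbourhood of $U$ and differ by at
least $\omega/8$ at $v$, and both lenses are $(1, 4\pi/\omega)$-regular.
Smooth them by the standard device of averaging over rotations: replace
each support function $h$ by
\[
  \tilde h(u) = \int_{SO(D)} h(Qu)\,\varphi(Q)\,dQ,
\]
where $\varphi$ is a smooth probability density with respect to Haar
measure. The function $\tilde h$ is even and sublinear, with values in
$(0, 1]$ on $S$, so it is the support function of a symmetric body in
$B_1^D$. It is smooth on $S$, because
$\tilde h(Tv) = \int h(Qv)\,\varphi(QT^{-1})\,dQ$ is smooth in
$T \in SO(D)$. Its contact map is
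$\int Q^{\top}x(Qu)\,\varphi(Q)\,dQ$, so the new bodies are still
$(1, 4\pi/\omega)$-regular.

If $\varphi$ is supported close enough to the identity, the new bodies
have equal widths on $U$ and are at least $\omega/9$ apart. Dilating them
by $a = \min(R, M\omega/(4\pi))$ puts both in the class. Any recovery
rule gives the same output for both, so for one of them its error is at
least $a\omega/18 \ge \min(R\omega, M\omega^2)/(72\pi)$.
\end{proof}

\end{document}
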